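# Smoothing as Chaos: A Tracking Normalizer Need Not Forget Its Initial State

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizer that tracks its statistics is expected to forget how it was initialized: two copies fed the same batches should come to agree. We ask whether this holds in a recently proposed family around batch normalization, whose members correct a log-scale with gain α after smoothing the measured mismatch with weight ρ. We answer in three steps. First, every member converges globally on a constant stream, but only the unsmoothed members (ρ = 1) forget on every bounded stream. Second, independent batches are enough to break forgetting. For every ρ < 1, and every α that is not the reciprocal of an integer, there is a bounded i.i.d. stream on which the Lyapunov exponent is positive and distinct copies almost surely never merge. Third, for every α, heavy smoothing is chaotic under any bounded batch noise of moderate size, even two-valued noise, with an exponent asymptotic to an explicit multiple of $\rho^{2/3}$. In this limit smoothing also fails to remove the noise: if batch variances have relative variance κ, the variance of the normalized second moment tends to ακ/(2 − ακ).

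## 1 Introduction

Batch normalization (BN) rescales each channel by the statistics of the current batch (Ioffe & Szegedy, 2015). Many of its variants carry statistics from one batch to the next (Ioffe, 2017; Chiley et al., 2019; Ma & Klabjan, 2024). Anonymous (2027) places BN in a family of such trackers, with a gain α and a smoothing weight ρ. That paper identifies the family's fixed point and shows, by linearizing there without noise, that smoothing limits the convergence rate to $\sqrt{1-\rho}$.

This leaves a more basic question unasked. Real batches are noisy, so the tracker never rests at its fixed point. Is its scale, in the long run, determined by the batches it has seen? For a running average the answer is plainly yes. The smoothed tracker, however, averages inside a feedback loop and then takes a logarithm.

We show that the answer can be no, even though the tracker stays bounded and each of its one-step Jacobians is stable.

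(i) Forgetting on all bounded streams holds exactly when ρ = 1 (Proposition 4).

(ii) For any ρ < 1 and $1/\alpha\notin\mathbb N$, sufficiently variable i.i.d. batches make the tracker chaotic (Theorem 6).

(iii) For any α and any bounded noise of moderate size, the tracker is chaotic once ρ is small. We find the limiting stationary law (Theorem 7) and the leading term of the exponent (Theorem 8).

Step (ii) has no small parameter in the map, and its proof rounds each Jacobian to one of two matrices. Step (iii) adapts a mechanism known for stochastic differential equations to a discrete recursion whose noise need not have a density.

## 2 The energy the tracker dissipates

Fix one channel and take the mean to be tracked exactly ($\alpha_\mu=1$ in Anonymous, 2027). Let $v_t$ be the batch variance including BN's constant ε, and let $s_t$ be the log-scale. With $X=2s$, $x=e^X$ and $\alpha,\rho\in(0,1]$, the tracker is

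$$q_t=(1-\rho)q_{t-1}+\rho\,x_{t-1}v_t,\qquad X_t=X_{t-1}-\alpha\log q_t. \tag{1}$$

Its state is $z=(X,u)\in\mathbb R^2$, where $u=\log q$. A stream $(v_t)$ is *bounded* if it stays in a compact subset of $(0,\infty)$. Multiplying the stream by a constant only shifts $X$. A prime on a state variable denotes its value after one step, and Δ denotes a one-step increment.

Define the nonnegative functions

$$V(X)=e^X-1-X,\qquad \Phi(q)=\int_1^q(1-y^{-\alpha})\,dy,\qquad \mathcal E=V(X)+\tfrac{1-\rho}{\rho}\Phi(q).$$

**Lemma 1 (Energy identity).** With $\xi=v-1$,

$$\Delta\mathcal E=x\xi\,\Phi'(q')-\psi(q')-B, \tag{2}$$

where $\psi(q)=q-q^{1-\alpha}-\alpha\log q\ge0$ and $B=\frac{1-\rho}{\rho}\big[\Phi(q)-\Phi(q')-\Phi'(q')(q-q')\big]\ge0$.

*Proof.* Since $(1-\rho)(q'-q)=\rho(xv-q')$, the second term of $\mathcal E$ changes by $(xv-q')\Phi'(q')-B$. The first changes by $-x\Phi'(q')+\alpha\log q'$. Adding gives (2). Convexity of Φ gives $B\ge0$, and $\psi(e^u)=\int_{(1-\alpha)u}^{u}(e^y-1)\,dy\ge0$. □

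**Proposition 2 (Global convergence without noise).** If $v_t\equiv1$, every run converges to $(x,q)=(1,1)$.

*Proof.* By (2), $\sum_t\psi(q_t)<\infty$. The function ψ vanishes only at 1 and diverges at 0 and ∞, so $q_t\to1$. Then (1) gives $x_t\to1$. □

So the instabilities below are caused by variation between batches. They never make the tracker diverge. Proofs not given in the text are in Appendix A.

**Lemma 3 (Confinement).** Let $\rho\le\bar\rho<1$ and $|\log v_t|\le A$, with $A\ge1$. For some $C=C(\alpha,\bar\rho)$, every run eventually stays in

$$\mathcal K=\{\,|u|\le CA,\ \ -CA^2/\rho\le X\le\log(2e^A/\rho)\,\}.$$

For a bounded i.i.d. stream, stationary laws therefore exist and are all supported in $\mathcal K$.

## 3 Which trackers forget

The tracker *forgets* on a stream if $s_t-\tilde s_t\to0$ for any two runs on that stream. An infinitesimal difference $\delta=(\delta X,\delta u)$ between runs evolves by

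$$\delta u_t=(1-p_t)\,\delta u_{t-1}+p_t\,\delta X_{t-1},\qquad \delta X_t=\delta X_{t-1}-\alpha\,\delta u_t, \tag{3}$$

where $p_t=\rho x_{t-1}v_t/q_t$ is the current batch's share of $q_t$. This matrix has trace $2-p-\alpha p$ and determinant $1-p$, so its spectral radius is below one for every $p\in(0,1]$. Products of such matrices can still grow.

**Proposition 4 (Only unsmoothed trackers always forget).** The tracker forgets on every bounded stream if and only if ρ = 1. For ρ < 1 it fails on a two-valued stream of period $m$ whenever

$$(2+\alpha m)\big(1-(1-\rho)^m\big)>4.$$

*Proof.* For ρ = 1, each step multiplies $X_t-\tilde X_t$ by $1-\alpha$.

For ρ < 1, put $c_\rho=-\log(1-\rho)$. Let each period consist of one batch with $v=1$ and $m-1$ batches with $v=\eta$. At η = 0 the period map is

$$(X,u)\mapsto\Big(X-\alpha m\big[u_1-\tfrac{m-1}2c_\rho\big],\ u_1-(m-1)c_\rho\Big),\qquad u_1=\log\big((1-\rho)e^u+\rho e^X\big).$$

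It has a fixed point with $u_1=-u=(m-1)c_\rho/2$. Its Jacobian there is (3) with gain $\alpha m$ and $p=1-(1-\rho)^m$. The characteristic polynomial equals $\alpha mp>0$ at 1 and $4-(2+\alpha m)p<0$ at −1. The fixed point is thus a hyperbolic saddle, and it persists for small η > 0. By the stable manifold theorem, only a null set of initial states converges to it. □

For example, at α = 1 period 3 suffices for ρ = 0.5, and period 7 suffices for ρ = 0.1.

## 4 Chaos under independent batches

A periodic stream can be tuned to resonate, and one might hope that shuffling the data prevents this. From now on the stream is bounded and i.i.d., and ρ < 1.

We call the tracker *chaotic* if there are $\lambda_0,\delta_0>0$ such that:

- (a) for every initial state and nonzero initial tangent vector, $\liminf_t t^{-1}\log|\delta_t|\ge\lambda_0$ almost surely;
- (b) for any two distinct initial states, $\limsup_t|s_t-\tilde s_t|\ge\delta_0$ almost surely.

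The state and the direction $[\delta]\in\mathbb P^1$ form a Markov chain. For a law ν on $\mathcal K\times\mathbb P^1$, put $\lambda(\nu)=\int\mathbb E\log(|\delta'|/|\delta|)\,d\nu$.

**Lemma 5 (A criterion for chaos).** Almost surely, every limit point of $t^{-1}\log|\delta_t|$ equals λ(ν) for some stationary ν. If $\inf\lambda(\nu)>0$ over stationary ν, the tracker is chaotic.

**Any smoothing.** The first result holds however close ρ is to one.

**Theorem 6 (Any smoothing admits chaos).** Let ρ < 1 and $1/\alpha\notin\mathbb N$. Let $v_t=e^{-A\zeta_t}$, where the $\zeta_t$ are i.i.d. with density $3\zeta^2$ on $[0,1]$. There are $c,A_0>0$, depending only on α and ρ, such that for $A\ge A_0$ the tracker is chaotic with

$$\lambda_0=c\,\frac{\log A}{A}.$$

On such a stream a batch usually either dominates $q_t$ or barely affects it. Between dominant batches the tracker keeps applying an outdated correction, so a gap of $m$ steps multiplies a perturbation by about $1-\alpha m$. Long gaps outweigh short ones. The excluded gains are those for which some gap cancels the perturbation exactly.

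**Heavy smoothing.** We now fix the noise and let ρ → 0. Normalize $\mathbb Ev=1$ and assume

$$\kappa=\operatorname{Var}v>0,\qquad \kappa_*=\mathbb E\,\frac{(v-1)^2}{\min(v,1)}<\frac19. \tag{4}$$

For comparison, the log-scale fluctuations of 0.03–0.04 measured by Anonymous (2027) correspond to κ ≈ 0.005. Set

$$h=\sqrt{\alpha\rho},\qquad Q=\alpha(1-q)/h,\qquad H=\tfrac12Q^2+V(X),\qquad\theta=\alpha\kappa/2.$$

To leading order, (1) is a noisy step of length $h$ along the Toda oscillator $\dot X=Q$, $\dot Q=1-x$, which conserves $H$. Let $T(E)$ be the period of the orbit $H=E$, and let $\langle\cdot\rangle_E$ be the time average over it. Define

$$I(E)=\iint_{H\le E}dX\,dQ,\qquad R(E)=\iint_{H\le E}x^2\,dX\,dQ.$$

**Theorem 7 (Smoothing leaves a noise floor).** Fix $\alpha\in(0,1]$ and assume (4). As ρ → 0, all stationary laws of $(X,Q)$ converge weakly to the law μ with density proportional to $\varrho(H)$, where

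$$\varrho(E)=\exp\Big(-\frac1\theta\int_0^E\frac{I(e)}{R(e)}\,de\Big).$$

The stationary mean of $x$ tends to 1, and its variance tends to $\alpha\kappa/(2-\alpha\kappa)$. The limit has a power-law tail: $\mu(X<-y)=y^{3/2-5/(\alpha\kappa)+o(1)}$ as $y\to\infty$.

Here $x$ is the expected second moment of a fresh batch under the stored scale. An ordinary running average of $v$ has variance $\rho\kappa/(2-\rho)$, which vanishes with ρ. Inside the loop, smoothing weakens the damping as fast as it weakens the noise.

**Theorem 8 (Heavy smoothing is chaotic).** Fix $\alpha\in(0,1]$ and assume (4). Uniformly over stationary ν,

$$\lambda(\nu)=(\lambda_\star+o(1))\,(\alpha\rho)^{2/3}\qquad(\rho\to0),$$

where

$$\lambda_\star=\gamma_0\int D(H)^{1/3}\,d\mu\in(0,\infty),\qquad \gamma_0=\frac{6^{1/3}\sqrt\pi}{2\,\Gamma(1/6)},$$

$$D(E)=\kappa\,\frac{T'(E)^2}{T(E)^2}\,\big\langle x^2(Q^2+1-x)^2\big\rangle_E .$$

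In particular, the tracker is chaotic for all sufficiently small ρ.

Linearizing at the fixed point predicts an exponent of about −ρ/2. The true exponent has the opposite sign and a larger order. Noise turns a phase difference between two runs into an energy difference, and the energy-dependent period turns that back into a larger phase difference.

## 5 Related work

**Normalizers and filters with memory.** The recursion (1) and its local analysis are due to Anonymous (2027). Our results give a further reason for that paper's choice of ρ = 1. In volatility filtering, forgetting is called invertibility (Straumann & Mikosch, 2006), and Sorokin (2011) shows that it can fail for log-variance filters such as EGARCH. Livieri & Palmari (2026) study stationary moments of scale filters. A scalar filter needs expanding steps to have a positive exponent, whereas every Jacobian in (3) is stable.

**Shear-induced chaos.** Lin & Young (2008) describe the mechanism behind Theorem 8, and Lam & Kurchan (2013) give a physical derivation of its scaling. Our proof borrows the rescaling of Pinsky & Wihstutz (1988), the moving frame of Baxendale & Goukasian (2002), and energy averaging (Freidlin & Wentzell, 2012). The constant $\gamma_0$ appears in Ariaratnam & Xie (1990), and the Toda oscillator arises similarly in laser equations (Oppo & Politi, 1985). The closest rigorous results concern diffusions (Baxendale & Goukasian, 2002; Chemnitz & Engel, 2023; Baxendale, 2026; Kalgi & Punshon-Smith, 2026). Theorem 8 needs no noise density, no uniqueness of the stationary law, and no formula for that law at positive ρ.

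**Random maps.** Blumenthal et al. (2017) obtain positive exponents by using noise to avoid cancellations in strongly expanding maps. Theorem 6 uses noise for the same purpose, but its derivatives are bounded by an absolute constant. Lemma 5 follows Furstenberg & Kifer (1983), and its hypothesis is a form of expansion on average (DeWitt & Dolgopyat, 2024).

## 6 Limitations and conclusion

**Limitations.** We treat one channel with fixed gains, a tracked mean and no feedback through the weights, and we report no experiments. For $1/\alpha\in\mathbb N$ and ρ near one, we do not know whether some i.i.d. stream is chaotic. The thresholds in Theorems 6 and 8 are not explicit and may be extreme. A heuristic comparison of $\lambda_\star(\alpha\rho)^{2/3}$ with ρ/2 puts the weak-noise onset near $\rho\approx5\times10^{-4}\alpha^3\kappa^2$. Only Proposition 4 exhibits a failure at ordinary gains with a short, explicit period.

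**Conclusion.** The smoothed tracker is bounded and converges without noise, yet its scale can depend on its initialization forever. The cause is averaging before taking the logarithm. Averaging the log-mismatch instead, $u_t=(1-\rho)u_{t-1}+\rho(X_{t-1}+\log v_t)$, makes differences obey (3) with $p_t\equiv\rho$. That variant forgets on every stream.

## A Proofs

The constants $C,c>0$ may change from line to line.

### A.1 Proof of Lemma 3

*Upper bound on X.* Put $a_t=\rho x_t$. From $q_t\ge e^{-A}a_{t-1}$ we get $\log a_t-A\le(1-\alpha)(\log a_{t-1}-A)$. So eventually $a_t\le2e^A$.

*Upper bound on u.* During a stretch of times with $q_t\ge2$, each step multiplies $a_t$ by at most $2^{-\alpha}$. The stretch is finite, since otherwise $q_t\to0$. In every sufficiently late stretch, summing (1) gives $q_t\le2+2e^{2A}/(1-2^{-\alpha})$. So eventually $u_t\le CA$.

*Lower bound on X.* While $x_t\le e^{-A}/2$, we have $q_{t+1}-\frac12\le(1-\rho)(q_t-\frac12)$. After $CA/\rho$ such steps $q<3/4$, and $X$ then rises by at least a fixed amount per step. Each such stretch is therefore finite, and $X$ falls by at most $CA^2/\rho$ during it.

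*Lower bound on u.* Eventually $X$ stays in an interval of length $CA^2/\rho$, so $u$ is bounded. Also $u_t\ge u_{t-1}-c_\rho$, with $c_\rho\le C\rho$. If $u_t=-y<0$ at a late time, then $u\le-y/2$ on the last $\lfloor y/(2c_\rho)\rfloor+1$ steps. During these steps $X$ rose by at least $\alpha y^2/(4c_\rho)$. Hence $y\le CA$. □

### A.2 Proof of Lemma 5

Apply the martingale strong law to a countable dense family of compactly supported continuous functions of $(z,[\delta])$, and to the log-increment of $|\delta_t|$ on the event $z_t\in\mathcal K$. Together with Lemma 3, it shows that almost surely every limit ν of the empirical measures is stationary, and that $t^{-1}\log|\delta_t|\to\lambda(\nu)$ along the same subsequence. This proves the first claim and (a).

For (b), each step is an injective local diffeomorphism. It is therefore bi-Lipschitz on $\mathcal K$, uniformly in $v$, and $d_t=\tilde z_t-z_t$ never vanishes. When $|d_t|\le\eta$, the next difference is given by (3) up to an error $O(\eta|d_t|)$.

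Suppose that for arbitrarily small η some pair of distinct states has $\limsup|d_t|<\eta$ with positive probability. Apply the same strong law to $(z_t,[d_t])$. It gives a limit $\nu_\eta$ of empirical measures that satisfies the stationarity equation for each test function up to $o(1)$ as η → 0. Since $|d_t|$ is bounded, also $\lambda(\nu_\eta)\le o(1)$. A limit point of $\nu_\eta$ is stationary with λ ≤ 0, a contradiction.

Finally, (1) gives $|d_t|\le C\max(|s_t-\tilde s_t|,|s_{t-1}-\tilde s_{t-1}|)$, which yields (b). □

### A.3 Proof of Theorem 6

Constants here depend only on α and ρ. Run the chain from any stationary ν. By Lemma 5 it suffices to show $\lambda(\nu)\ge c\log A/A$.

**Step 1: hits and gaps.** Let $L_t=\log\frac{p_t}{1-p_t}$. Then $u_t-u_{t-1}=\log(1+e^{L_t})-c_\rho$, so by stationarity

$$\mathbb E\log(1+e^{L_t})=c_\rho. \tag{5}$$

Define $L_*$ by $\log(1+e^{L_*})=c_\rho/2$. Call $t$ a *hit* if $L_t>L_*$, and a *miss* otherwise.

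We can write $L_t=L_*+\Lambda_t-A\zeta_t$, with $\Lambda_t$ known at time $t-1$. The conditional probability of a hit is $\pi_t=\min(\Lambda_t^+/A,1)^3$. Put $f=\mathbb E\pi_t$.

Let $t+m_t$ be the first hit after $t$. A miss lowers $u$ by at least $c_\rho/2$, and $|u|\le CA$. Hence $m_t\le M:=\lceil CA\rceil$.

**Step 2: rounding.** Let $Y_t=\delta X_t-\alpha(m_t-1)\delta u_t$. This is the perturbation that would enter the next hit if all misses before it had $p=0$. By (3),

$$Y_t=(1-p_t)\,y_0(m_t)+p_t\,y_1(m_t),$$

where $y_0(m)=\delta X_{t-1}-\alpha m\,\delta u_{t-1}$ and $y_1(m)=(1-\alpha m)\,\delta X_{t-1}$. On a miss, $y_0(m_t)=Y_{t-1}$. On a hit, $y_1(m_t)=(1-\alpha m_t)Y_{t-1}$.

The numbers $y_0(m)$ and $y_1(m)$ never both vanish, and $p_t$ has a conditional density. So $Y_t\ne0$ almost surely for $t\ge1$.

Put $\ell_t(m)=\log|y_0(m)/y_1(m)|\in[-\infty,\infty]$. The reverse triangle inequality gives

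$$\log|Y_t|\ge\log|Y_{t-1}|+\mathbf 1_{\rm hit}\log|1-\alpha m_t|-e_1(L_t)-e_2\big(L_t-\ell_t(m_t)\big).$$

Here $e_1(L)$ is $\log(1+e^{-L})$ for $L>L_*$ and $\log(1+e^L)$ otherwise, and $e_2(y)=-\log(1-e^{-|y|})$. Both are integrable on $\mathbb R$.

Since $1/\alpha\notin\mathbb N$, there is $C_0$ with $\log|1-\alpha m|\ge\log m-C_0$ for all $m\ge1$. Since $|Y_t|\le M|\delta_t|$, Birkhoff's theorem gives

$$\lambda(\nu)\ge G-C_0f-\mathbb Ee_1-\mathbb Ee_2,\qquad G=\mathbb E[\mathbf 1_{\rm hit}\log m_t]. \tag{6}$$

**Step 3: rounding costs little.** The conditional density of $L_t$ is at most $3/A$, so $\mathbb Ee_1\le C/A$.

The index $m_t$ depends on the future, but $\ell_t(1),\dots,\ell_t(M)$ are known at time $t-1$. If $\delta X_{t-1}=0$, then $e_2=0$. Otherwise put $r=\delta u_{t-1}/\delta X_{t-1}$. For all but at most one $m\le M$,

$$\frac{\alpha}{4M}\le\frac{|1-\alpha mr|}{\max(1,|r|)}\le2M.$$

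For $|r|\le1/(2M)$ this is immediate. For larger $|r|$, use that consecutive values of $1-\alpha mr$ differ by $\alpha|r|$.

The exceptional index contributes at most $C/A$ to $\mathbb Ee_2$. The other $\ell_t(m)$ lie within $C\log A$ of $\log\max(1,|r|)\ge0$. Let $e^*(L)$ be the maximum of $e_2(L-\ell_t(m))$ over these indices. Then $e^*\le1/A$ on $L<-C_1\log A$, for a suitable $C_1$. Moreover,

$$e_2(y)\le\min\{e_2(y),\log2M\}+e_2(y)\mathbf 1_{|y|\le1/M}.$$

Taking the maximum over $m$ in the first term and the sum over $m$ in the second gives $\int e^*\le C\log^2A$.

On $L\ge-C_1\log A$, the conditional density of $L_t$ is at most

$$3A^{-3}\min(A,\Lambda_t^++C\log A)^2\le C\pi_tA^{-1/2}+CA^{-2}.$$

To check this, separate the cases $\Lambda_t\ge\sqrt A$ and $\Lambda_t<\sqrt A$. For large $A$ we conclude that

$$\mathbb Ee_1+\mathbb Ee_2\le C/A+f. \tag{7}$$

**Step 4: long gaps dominate.** The gaps tile time, so $\mathbb E[\mathbf 1_{\rm hit}m_t]=1$. By concavity, $\log m\ge(m-1)\log M/M$ on $[1,M]$. Thus

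$$G\ge\frac{\log M}{M}-f. \tag{8}$$

Fix an integer $K\ge2$ with $\log K\ge4C_0+6$, and let $\eta=(2K)^{-1/3}$. Call $t$ *deep* if $\Lambda_t\ge\eta A$. At a deep time, $L_t\ge L_*+\eta A/2$ with conditional probability at least $(\eta/2)^3$. So (5) gives $\mathbb P(\text{deep})\le C/A$.

At any other time $\pi_t\le\eta^3$. A union bound over the next $K$ times gives

$$\mathbb P(\text{hit at }t,\ m_t\le K)\le K\eta^3f+C/A=f/2+C/A.$$

Therefore

$$G\ge\tfrac12f\log K-C/A. \tag{9}$$

Average (8) and (9), and substitute the result and (7) into (6):

$$\lambda(\nu)\ge\frac{\log M}{2M}+f\Big(\frac{\log K}4-C_0-\frac32\Big)-\frac CA .$$

The middle term is nonnegative, so $\lambda(\nu)\ge c\log A/A$ for large $A$. □

### A.4 A uniform moment bound

In the rest of the appendix, (4) holds, ρ is small, and constants do not depend on ρ. The symbol $\mathbb E$ averages over the next batch only. We now write $z=(X,Q)$, and put $W=1+H$ and $\mathcal W=1+\mathcal E$.

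On $\mathcal K$ we have $q,q'\asymp1$, $\rho W\le C$, and $\mathcal W\asymp W\asymp1+x+|X|+Q^2$. The step is

$$\Delta Q=h(q-xv)=h(1-xv)-\rho Q,\qquad\Delta X=hQ'+O(h^2Q'^2). \tag{10}$$

Since $x'\asymp x$ and $|\Delta Q|\le C\sqrt{1+x}$, we also have $W'\asymp W$. Expanding (2) gives

$$\Delta\mathcal E=-hx\xi Q+O\big(\rho(1+x)(1+x+Q^2)\big). \tag{11}$$

**Lemma 9 (Moments).** For some $r>3$, every stationary law $\mu_\rho$ satisfies $\int W^r d\mu_\rho\le C$.

*Proof.* Since $\kappa\le\kappa_*<1/9$, we can choose $r>3$ with $r\kappa_*<\frac12(1-\sqrt\kappa)$. Put $\bar q=(1-\rho)q+\rho x$ and $\omega=\alpha\rho x^2\bar q^{-1-\alpha}\asymp\rho x^2$.

*The drift of the energy.* We have $q'-\bar q=\rho x\xi$ and $q'\ge\bar q\min(v,1)$. Hence

$$|\Phi'(q')-\Phi'(\bar q)|\le\alpha\bar q^{-1-\alpha}\,\frac{\rho x|\xi|}{\min(v,1)},$$

and so $\mathbb E[x\xi\Phi'(q')]\le\kappa_*\omega$.

Next, $\Phi''(y)=\alpha y^{-1-\alpha}$ and $\max(q,q')\le\bar q\max(v,1)/(1-\rho)$. So

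$$B\ge\tfrac12\alpha\rho(1-\rho)^3\,\bar q^{-1-\alpha}\,\frac{(xv-q)^2}{\max(v,1)^2}.$$

Also $\mathbb E\min(v,1)^2\ge1-\mathbb E|\xi|\ge1-\sqrt\kappa$, and $\psi(q')\ge c(q'-1)^2$. Inserting these bounds in (2) and using $\rho x\le C$ gives

$$\mathbb E\Delta\mathcal E\le\big[\kappa_*-\tfrac12(1-\sqrt\kappa)\big]\omega-c\rho Q^2+C\rho(1+x). \tag{12}$$

*A truncated power.* Let $F'(w)=\min(w,\eta/\rho)^{r-1}$, with η small. The second-order Taylor remainder of $F(\mathcal W')$ about $\mathcal W$ vanishes unless $\rho W\le C\eta$. In that case $\bar q$ and $\mathcal W'/\mathcal W$ are $1+O(\sqrt\eta)$, and $Q^2\le(2+O(\sqrt\eta))\mathcal W$. By (11), the expected remainder is then at most

$$F'(\mathcal W)\big[(r-1)\kappa\omega+C\sqrt\eta\,\rho(1+x^2)\big].$$

Add $F'(\mathcal W)$ times (12), and fix η small enough. By the choice of $r$,

$$\mathbb E\Delta F(\mathcal W)\le\rho F'(\mathcal W)\,[C-c(x^2+Q^2)].$$

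On $\mathcal K$ we have $F'(\mathcal W)\asymp W^{r-1}$, so stationarity gives

$$\int W^{r-1}(x^2+Q^2)\,d\mu_\rho\le C\int W^{r-1}d\mu_\rho. \tag{13}$$

*Control of |X|.* By (10),

$$\mathbb E\Delta(XQ)\le h\,[-c|X|+C(1+x^2+Q^2)].$$

By (11) and the inequality $(1+|X|)x\le C(1+x^2)$, we have $|X'Q'\Delta\mathcal E|\le ChW(1+x^2+Q^2)$. Therefore

$$\mathbb E\Delta\big(XQ\,\mathcal W^{r-1}\big)\le hW^{r-1}\big[-c|X|+C(1+x^2+Q^2)\big].$$

Stationarity and (13) now give $\int W^{r-1}|X|\,d\mu_\rho\le C\int W^{r-1}d\mu_\rho$. Hence $\int W^rd\mu_\rho\le C\int W^{r-1}d\mu_\rho$, and Hölder's inequality finishes the proof. □

### A.5 Proof of Theorem 7

By Lemma 9 the stationary laws are tight. Let μ be a limit point, and let $U=(Q,1-x)$ be the Toda vector field.

For $\varphi\in C_c^\infty(\mathbb R^2)$, (10) gives $\mathbb E\Delta\varphi=h\,U\cdot\nabla\varphi+O(h^2)$. The error is uniform on $\mathcal K$ because $W'\asymp W$. So μ is invariant under the Toda flow.

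For $\varphi\in C_c^\infty(\mathbb R)$, expanding (2) gives

$$\rho^{-1}\mathbb E\Delta\varphi(\mathcal E)=\varphi'(H)\Big[\theta x^2-\big(1-\tfrac\alpha2\big)Q^2-\tfrac\alpha2(x-1)^2\Big]+\theta x^2Q^2\varphi''(H)+o(1).$$

The time derivatives of $Q$, $Q^3$ and $Qx$ average to zero over an orbit. This yields $\langle x\rangle=1$ and $\langle(x-1)^2\rangle=\langle Q^2\rangle$. Green's theorem and the coarea formula give

$$I=T\langle Q^2\rangle,\qquad R=T\langle x^2Q^2\rangle,\qquad I'=T,\qquad R'=T\langle x^2\rangle.$$

So the law π of $H$ under μ satisfies

$$\theta\varphi'(0)\,\pi(\{0\})+\int_{(0,\infty)}\big[\theta(R\varphi')'-I\varphi'\big]\frac{d\pi}{T}=0.$$

Taking $\varphi'$ to vanish near 0 shows that $\sigma=\pi/T$ solves $\theta R\sigma'+I\sigma=0$ on $(0,\infty)$ in the sense of distributions. Thus σ is a multiple of $\varrho(E)\,dE$. Because $R(0)=0$, the integral then vanishes for every φ, so $\pi(\{0\})=0$. This identifies μ.

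As $E\to\infty$,

$$I\sim2\sqrt2\int_0^E\sqrt{E-y}\,dy=\tfrac{4\sqrt2}3E^{3/2},\qquad R\sim2\sqrt2\int_0^Ey\sqrt{E-y}\,dy=\tfrac{8\sqrt2}{15}E^{5/2}.$$

Hence $\varrho(E)=E^{-5/(2\theta)+o(1)}$. The upper bound on the tail follows from $\{X<-y\}\subset\{H>y-1\}$. The lower bound follows from the box $-2y<X<-y$, $|Q|<\sqrt y$.

Finally, integration by parts gives $\int I\varrho=\theta\int R'\varrho$, that is, $\int Q^2d\mu=\theta\int x^2d\mu$. We also have $\int x\,d\mu=1$ and $\int x^2d\mu=1+\int Q^2d\mu$. So $x$ has variance $\theta/(1-\theta)$ under μ. Lemma 9 gives convergence of the first two moments. □

### A.6 Proof of Theorem 8

In the coordinates $(X,Q)$, a tangent vector $d=(d_1,d_2)$ evolves by

$$d_2'=(1-\rho)d_2-hxv\,d_1,\qquad d_1'=d_1+hd_2'/q'.$$

**Step 1: an adapted norm.** Let $k(X)=2V(X)/(x-1)^2$. This function is smooth and positive, with $k\asymp e^{-X}$ for $X\ge0$ and $k\asymp1+|X|$ for $X\le0$. Its derivatives satisfy

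$$|k_X|+|k_{XX}|\le C\min(k,1),\qquad (x-1)k_X=2(1-kx).$$

Put $\varepsilon=h^{1/3}$ and

$$b=(x-1)d_1+Qd_2,\qquad g=d_1^2+k\,d_2^2,\qquad N^2=b^2+\varepsilon^2g.$$

For fixed ρ, the norm $N$ is equivalent to the Euclidean norm on $\mathcal K$. Stationarity therefore gives $\lambda(\nu)=\int\mathbb E\log(N'/N)\,d\nu$.

We have $|d_1|\le\sqrt g$, $|d_2|\le C\sqrt{Wg}$, $x\sqrt k\le C\sqrt W$ and $h\sqrt W\le C$. Taylor expansion using (10) and the identity for $k_X$ gives

$$\Delta b=-h\xi x(Qd_1+d_2)+O(h^2W^2\sqrt g),$$

$$\Delta g=hk_Xd_2b-2h\xi kx\,d_1d_2+O(h^2Wg).$$

Since $|b|\le N$ and $\sqrt g\le N/\varepsilon$, it follows that $N'^2/N^2=1+\xi S_1+S_2$, where $S_1$ does not depend on $v$ and

$$|S_1|\le C\varepsilon^2W^{3/2},\qquad|S_2|\le C\varepsilon^4W^3.$$

If $\varepsilon^4W^3$ is below a small constant, we expand the logarithm and use $\mathbb E\xi=0$. Otherwise $W\ge c\varepsilon^{-4/3}$. In that case $|\log(N'/N)|\le C\log(1/\varepsilon)$, because $N/|d|$, the derivative of the step, and their inverses are bounded on $\mathcal K$ by powers of $1/\varepsilon$. In both cases,

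$$|\mathbb E\log(N'/N)|\le C\varepsilon^4W^3\log(1+W). \tag{14}$$

**Step 2: local expansion.** For $z\ne0$, use the tangent coordinates

$$w_1=\frac{Qd_1-k(x-1)d_2}{\sqrt{2H}},\qquad w_2=\frac b\varepsilon .$$

Since $Q^2+k(x-1)^2=2H$, Lagrange's identity gives $N^2=\varepsilon^2\big(|w|^2+\varepsilon^2kw_2^2/(2H)\big)$. On compact sets avoiding the origin, $d=w_1U/\sqrt{2H}+O(\varepsilon|w_2|)$.

The linearized Toda flow conserves $b$, and it conserves $w_1$ when $b=0$. So $\dot w_1=\beta(z)\,b$ for a smooth function β. Differentiating the periodicity of orbits shows that one period maps $d$ to $d-T'(E)\,b\,U$. Hence $\langle\beta\rangle_E=-\sqrt{2E}\,T'(E)/T(E)$.

Put $\tau=-x(Q^2+1-x)/\sqrt{2H}$. Locally uniformly in $z\ne0$,

$$w'=w+\varepsilon^2\xi\,(0,\tau w_1)+\varepsilon^4(\beta w_2,0)+\varepsilon^3\xi\,Sw+O(\varepsilon^5|w|),$$

where $S$ is a bounded matrix that does not depend on $v$. Define

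$$\mathcal L_z=\beta w_2\,\partial_{w_1}+\tfrac12\kappa\tau^2w_1^2\,\partial_{w_2}^2.$$

For smooth $\varphi(z,[w])$ compactly supported away from $z=0$, we obtain

$$\mathbb E\Delta\varphi=\varepsilon^3\,U\cdot\nabla_z\varphi+\varepsilon^4\mathcal L_z\varphi+O(\varepsilon^5). \tag{15}$$

The difference $\log N-\log(\varepsilon|w|)$ is $\varepsilon^2$ times a function whose expected increment is $O(\varepsilon^3)$. So, locally uniformly in $z\neq0$,

$$\mathbb E\log(N'/N)=\varepsilon^4\mathcal L_z\log|w|+O(\varepsilon^5). \tag{16}$$

**Step 3: averaging.** Take any stationary laws along a sequence ρ → 0. By Theorem 7, a subsequence converges, in the coordinates $(z,[w])$, to a law $\nu_0$ with marginal μ.

Integrate (15) and divide by $\varepsilon^3$. This shows that $\nu_0$ is invariant under the Toda flow with $[w]$ held fixed.

Next take $\varphi=\chi(H)\varphi_0([w])$ with $\chi\in C_c^\infty(0,\infty)$. The first term of (15) vanishes, so we may divide by $\varepsilon^4$. For almost every $E$, the conditional law $\nu_E$ of $[w]$ given $H=E$ therefore satisfies

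$$\int\langle\mathcal L\rangle_E\,\varphi_0\,d\nu_E=0\qquad\text{for all }\varphi_0\in C^\infty(\mathbb P^1). \tag{17}$$

Note that $\kappa\langle\beta\rangle_E^2\langle\tau^2\rangle_E=D(E)$. The period $T=I'$ is analytic, and it is nonconstant because $I\asymp E^{3/2}$ at infinity. Also $\tau\ne0$ where $Q=0$. So $D(E)>0$ for almost every $E$.

**Step 4: the averaged problem.** Fix such an $E$, and put $y=\langle\beta\rangle w_2/w_1$. On functions of $y$, the averaged operator is $-y^2\partial_y+\frac D2\partial_y^2$.

By (17), the restriction of $\nu_E$ to $\mathbb R$ has a density $P$ with constant flux $\frac D2P'+y^2P$. The solution $e^{-2y^3/(3D)}$ with zero flux is not integrable. So $P$ is a multiple of the bounded, integrable solution

$$\int_0^\infty\exp\Big(-\frac{2t}D\big(y-\tfrac t2\big)^2-\frac{t^3}{6D}\Big)dt. \tag{18}$$

Integration by parts shows that this density satisfies (17) on its own. An atom at $y=\infty$ would have to satisfy it too. That is impossible, because there the operator is differentiation in $1/y$. So there is no atom.

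Up to a smooth function on $\mathbb P^1$, $\log|w|$ equals $\log|w_1|+\frac12\log(1+y^2)$. The operator maps the first term to $y$. The image of the second term, integrated against $P$ over $[-n,n]$, tends to zero, because that term is even and the flux is constant.

The density (18) is a mixture of Gaussians with means $t/2$ and weights proportional to $t^{-1/2}e^{-t^3/(6D)}$. The symmetrically truncated mean of each Gaussian increases to $t/2$. Thus

$$\int\langle\mathcal L\rangle_E\log|w|\,d\nu_E=\frac{\int_0^\infty t^{1/2}e^{-t^3/(6D)}dt}{2\int_0^\infty t^{-1/2}e^{-t^3/(6D)}dt}=\gamma_0D(E)^{1/3}.$$

**Step 5: removing the cutoff.** By (16) and Steps 3 and 4,

$$\varepsilon^{-4}\int\chi(H)\,\mathbb E\log(N'/N)\,d\nu\ \longrightarrow\ \gamma_0\int\chi(H)D(H)^{1/3}d\mu.$$

For $0\le\chi\le1$, (14) and Lemma 9 bound the remaining part, in the limit, by

$$C\int(1-\chi(H))\,W^3\log(1+W)\,d\mu.$$

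This tends to zero as $\chi\uparrow1$ on $(0,\infty)$. The same bounds show $\lambda_\star<\infty$, and $\lambda_\star>0$ because $D>0$ almost everywhere.

The sequence of stationary laws was arbitrary and $\varepsilon^4=(\alpha\rho)^{2/3}$, so the asymptotic formula holds uniformly. Lemma 5 then gives chaos for all small ρ. □
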